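# The Gevrey order of center manifolds and the speed of their kernel approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The center manifold of an analytic system is usually not analytic, and the smoothness that it retains decides how fast it can be approximated from data. We study this smoothness at asymptotically stable equilibria, for center manifolds of any dimension.

Suppose that the reduced dynamics begins with an asymptotically stable homogeneous field of degree $k+1$. We prove that the center manifolds swept out by trajectories starting on an analytic surface are Gevrey of every order above $1+\chi/k$. For every such system and a generic surface, they are of no order below $1+\chi/k$. Here $\chi\ge1$ is a ratio of Lyapunov exponents of the homogeneous field. As a consequence, suitable kernel approximants converge at a root-exponential rate.

Three examples show that choosing another center manifold does not help in general. In particular, there is a stable polynomial system in $\mathbb R^3$ without any Gevrey center manifold. Moreover, for every smooth kernel there is a stable polynomial system in $\mathbb R^8$ with no center manifold in the native space.

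## 1 Introduction

Near a non hyperbolic equilibrium, the long time behavior of a dynamical system is carried by a center manifold [2]. This manifold is rarely known explicitly. Haasdonk, Hamzi, Santin and Wittwar [1] proposed to learn it from trajectories with a kernel method. They proved algebraic error bounds under the hypothesis that the manifold lies in the native space of the kernel, and they noted that this hypothesis can be hard to check. Most of their experiments use Gaussian and polynomial kernels, whose native spaces contain only analytic functions. This raises a basic question: how smooth is the manifold on which the data lie, and how fast can it be approximated?

Center manifolds of analytic systems need not be $C^\infty$ [4]; see [3] for their general regularity theory. Finer results are usually stated in the Gevrey classes $G^s$, which lie between the analytic functions ($s=1$) and the smooth ones. They are available for one-dimensional center and parabolic manifolds [5, 6, 7], where the order is $1+1/k$ when the reduced field vanishes to order $k+1$. There are also results for slow manifolds [8] and for hyperbolic equilibria [9]. In higher dimension, Gevrey bounds on the Taylor series yield approximately invariant manifolds with exponentially small residual [10]. To our knowledge, the Gevrey order of true center manifolds of dimension two or more has not been determined.

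Our main result gives this order for homogeneous sinks. The Taylor series still has order at most $1+1/k$. The manifolds generated by trajectories generically have order exactly $1+\chi/k$, where $\chi$ compares the fastest contraction in the reduced dynamics with the speed of approach to the equilibrium. For a normally hyperbolic manifold, a ratio of rates determines the number of derivatives. Here the tangential rates vanish, and a ratio of rates of the leading nonlinear term determines the growth of the derivatives.

Center manifolds are not unique, so one may hope for a smoother one. We show that the bound $1+\chi/k$ cannot be lowered in this way, at least for $k\ge4$. We also show that asymptotic stability alone implies no bound at all on the growth of the derivatives.

Section 2 recalls the setting and constructs the manifolds generated by trajectories. Section 3 contains the main theorem, and Section 4 derives the rates for kernel approximation. The obstructions that apply to all center manifolds are in Section 5.

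## 2 The center manifold

Throughout the paper we consider
$$
\dot x=L_1x+N_1(x,y),\qquad \dot y=L_2y+N_2(x,y),\qquad x\in\mathbb R^d,\ y\in\mathbb R^m, \tag{1}
$$
with $d,m\ge1$. The functions $N_1,N_2$ are real analytic and vanish to second order at the origin. The eigenvalues of $L_1$ have zero real part, and those of $L_2$ have negative real part. We assume that the origin is asymptotically stable.

A center manifold is a $C^1$ function $h$, defined near $0$, with $h(0)=0$, $Dh(0)=0$ and
$$
Dh(x)f_h(x)=L_2h(x)+N_2(x,h(x)),\qquad f_h(x):=L_1x+N_1(x,h(x)). \tag{2}
$$
We call $\dot x=f_h(x)$ the reduced dynamics. We write $h\in G^s$ if $h$ is smooth near $0$ and there is $K$ such that, on a neighborhood of $0$,
$$
\|\partial^\nu h\|\le K^{|\nu|+1}(|\nu|!)^s\quad\text{for all multi-indices }\nu. \tag{3}
$$
The letters $C,c$ denote positive constants that may change from line to line.

We choose the Euclidean norm on $\mathbb R^m$ so that $y^TL_2y\le-2\gamma\|y\|^2$ with $\gamma>0$. Along a solution of (1), the deviation $w=y-h(x)$ satisfies $\dot w=L_2w+O((\|x\|+\|y\|)\|w\|)$. Hence there is $\Gamma$ such that, while the solution stays near the origin,
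$$
e^{-\Gamma t}\|w(0)\|\le\|w(t)\|\le e^{-\gamma t}\|w(0)\|. \tag{4}
$$

**Theorem 2.1** (Reduction theorem, Section 5.1 in [11]). *A local $C^2$ change of coordinates, tangent to the identity, brings (1) to the form*
$$
\dot\xi=f_0(\xi),\qquad \dot w=(L_2+F(\xi,w))w,
$$
*with $f_0,F$ of class $C^1$ and $F(0,0)=0$. The set $w=0$ is the graph of a center manifold $h_0$.*

Take a Lyapunov function of $f_{h_0}$ and approximate it in $C^1$ by a polynomial. A sublevel set gives an arbitrarily small compact neighborhood $D$ of $0$, contained in the basin of attraction, with an analytic boundary $\Sigma$ on which $f_{h_0}$ points strictly inward. We fix a small such $D$.

Let $\mathcal P$ be the Banach space of bounded holomorphic maps from the unit ball of $\mathbb C^d$ to $\mathbb C^m$ that are real at real points. Let $\mathcal U\subset\mathcal P$ be the nonempty open set of those $p$ that are sufficiently $C^1$-close to $h_0$ on $\Sigma$.

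**Theorem 2.2** (Manifolds generated by trajectories). *For $p\in\mathcal U$, the origin and the forward trajectories starting at $(\sigma,p(\sigma))$, $\sigma\in\Sigma$, form the graph of a center manifold $h_p:D\to\mathbb R^m$. This manifold is analytic away from $0$.*

*Proof.* In the coordinates of Theorem 2.1, the initial surface is the graph of a $C^1$-small function $w_0$ over a hypersurface $\Sigma'$. This hypersurface bounds a neighborhood $D'$ in the basin of $f_0$, and $f_0$ points inward on it. If $\phi_t$ is the flow of $f_0$, every point of $D'\setminus\{0\}$ is uniquely of the form $\phi_t(\xi)$ with $\xi\in\Sigma'$ and $t\ge0$. So the trajectories form the graph of a function $W$ on $D'\setminus\{0\}$.

Since $D'$ is small, $\|(D\phi_t)^{\pm1}\|\le Ce^{\gamma t/4}$. The equation for $w$ and its variational equation then give
$$
\|W(\phi_t\xi)\|+\|DW(\phi_t\xi)\|\le C\|w_0\|_{C^1}e^{-\gamma t/2}.
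$$
Thus $W$ extends to a $C^1$-small function with $W(0)=0$ and $DW(0)=0$. In the original coordinates we obtain a manifold that is $C^1$-close to the graph of $h_0$ and whose boundary lies over $\Sigma$. It is therefore a graph over $D$. Away from $0$ it is parametrized by the flow of (1), which is an analytic immersion of $\Sigma\times[0,\infty)$. ∎

For $x\in D\setminus\{0\}$, we denote by $\pi_p(x)\in\Sigma$ the starting point of the reduced trajectory through $x$, and by $t_p(x)$ the time it takes to reach $x$. Data sampled from these trajectories lie exactly on $h_p$.

## 3 A Gevrey version of the Center Manifold Theorem

Equation (2) has a unique formal power series solution, so the Taylor series of the reduced field is determined by (1). We say that the origin is a *homogeneous sink of degree $k+1$* if $L_1=0$ and this series begins with an asymptotically stable homogeneous field $X$ of degree $k+1$. Then $k$ is even.

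Let $\psi_\tau$ be the flow of $X(x)/\|x\|^k$. It commutes with dilations, and so $\|\psi_\tau x\|\le Ce^{-c\tau}\|x\|$ for $\tau\ge0$. We define
$$
\chi:=\inf\Big\{a:\ \sup_{x\ne0,\ \tau\ge0}\ \|D\psi_\tau(x)^{-1}\|\Big(\frac{\|\psi_\tau x\|}{\|x\|}\Big)^a<\infty\Big\}. \tag{5}
$$
This number is finite, since $\|D\psi_\tau^{-1}\|\le e^{C\tau}$. It is at least $1$, since $D\psi_\tau(x)x=\psi_\tau x$. For $d=1$ it equals $1$.

**Theorem 3.1** (Gevrey Center Manifold Theorem). *Let the origin be a homogeneous sink of degree $k+1$ of the analytic system (1).*

1. *Every center manifold that is analytic away from $0$, and in particular every $h_p$, belongs to $G^s$ for all $s>1+\chi/k$.*
2. *For a residual set of $p\in\mathcal U$, the manifold $h_p$ belongs to no $G^s$ with $s<1+\chi/k$.*

### 3.1 Approximation by holomorphic functions

The first part relies on a variant of Bernstein's classical inverse theorem.

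**Lemma 3.2.** *Let $h$ be continuous near $0$ and smooth away from $0$, and let $a>0$. Assume that for every $x_0$ near $0$ and every large integer $T$ there is a holomorphic function $H_T$ on the complex ball $\|x-x_0\|<\delta_T:=cT^{-a}$ such that*
$$
\|H_T\|\le C,\qquad \|H_T-h\|\le Ce^{-cT}\ \text{ at real points}.
$$
*If the constants are independent of $x_0$ and $T$, then $h\in G^{1+a}$.*

*Proof.* Fix a real unit vector $e$ and set $\eta_T(\zeta):=H_T(x_0+\zeta e)$. The difference $\eta_T-\eta_{T-1}$ is bounded on the disc of radius $\delta_T$ and exponentially small on its real diameter. By the two-constants theorem it is $O(e^{-c'T})$ for $|\zeta|\le\delta_T/2$. Telescoping and Cauchy's estimate give, for $|\zeta|\le\delta_T/4$,
$$
\|\eta_T^{(n)}(\zeta)\|\le C\,n!\sum_{j\ge1}e^{-c'j}(4/\delta_j)^n\le K^{n+1}(n!)^{1+a}.
$$

Let $x_0\neq0$. On $[0,\delta_T/4]$ the function $\eta_T(\zeta)-h(x_0+\zeta e)$ is $O(e^{-cT})$, and its derivative of order $n+1$ stays bounded as $T\to\infty$. Its $n$-th derivative at $0$ is therefore $O(\delta_T+\delta_T^{-n}e^{-cT})$, which tends to zero. So the displayed bound holds for the directional derivatives of $h$ at $x_0$. Polarization gives (3) on a punctured neighborhood.

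If $d\ge2$, these bounded derivatives extend across $0$. If $d=1$, they extend from each side. The same argument at $x_0=0$ then shows that both one-sided derivatives equal $\lim_TH_T^{(n)}(0)$. ∎

### 3.2 Proof of the upper bound

Fix $a>\chi$. We verify the hypothesis of Lemma 3.2 with exponent $a/k$.

*Step 1: normalization.* Subtract from $y$ the terms of degree at most $k+1$ of the formal solution of (2). Then
$$
N_1(x,y)-X(x),\ \ N_2(x,y)=O\big(\|x\|^{k+2}+\|y\|(\|x\|+\|y\|)\big). \tag{6}
$$
We claim that
$$
h(x)=O(\|x\|^{k+2}),\qquad Dh(x)=O(\|x\|^{k+1}). \tag{7}
$$
Take first $Z=h$ and $q=k+2$, and then $Z=Dh$ and $q=k+1$. By (2) and its derivative, along a nonzero reduced trajectory we have
$$
\dot Z=L_2Z+O(\|x\|\|Z\|)+O(\|x\|^q),\qquad \dot x=O(\|x\|^2).
$$
So $z=\|Z\|/\|x\|^q$ satisfies $\dot z\le-\gamma z+C$ in a small ball. Every nonzero trajectory comes from the boundary of that ball, where $z$ is bounded. This proves (7).

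By (5) and the exponential decay of $\psi$, there is $\tau_*$ such that for all $x\ne0$
$$
\|\psi_{\tau_*}x\|\le\tfrac14\|x\|,\qquad \|D\psi_{\tau_*}(x)^{-1}\|\le\tfrac14\big(\|x\|/\|\psi_{\tau_*}x\|\big)^a. \tag{8}
$$
By scaling and continuous dependence, the first inequality holds with the factor $\frac12$ for the flow of $f_h/\|x\|^k$ near $0$. Hence small trajectories of this flow satisfy
$$
\|x(\tau')\|\le Ce^{-c(\tau'-\tau)}\|x(\tau)\|,\qquad \tau'\ge\tau. \tag{9}
$$

*Step 2: the reference trajectory.* Let $\rho$ be small, let $\|x_0\|\le\rho/2$, and let $T$ be so large that $\delta:=T^{-1/k}\le\rho$. Follow the reduced trajectory through $x_0$ backwards, and stop at the first of two events:

- (a) it reaches $\|x\|=\rho$;
- (b) the time $T$ has elapsed.

This gives a segment $x(t)$, $0\le t\le t_1\le T$, which ends at $x_0$.

We divide the vector field (1) by the polynomial $Q(x):=(x^Tx+\delta^2)^{k/2}$, which does not change its real orbits. Along the segment we set $R:=(\|x\|^2+\delta^2)^{1/2}$. The new time $\tau\in[0,\tau_1]$ then satisfies $d\tau=R^kdt$, and a prime denotes $d/d\tau$.

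Let $\Phi(\tau,\tau')$ be the propagator from $\tau'$ to $\tau$ of $u'=A(\tau)u$, where $A:=D(X/Q)(x(\tau))$. Both $A$ and $R'/R$ are bounded. We claim that
$$
\|\Phi(\tau,\tau')\|\le Ce^{-c(\tau'-\tau)}\big(R(\tau)/R(\tau')\big)^a,\qquad \tau\le\tau', \tag{10}
$$
with constants independent of $x_0$, $T$ and small $\rho$.

Let $M$ be large. While $\|x(\tau)\|\ge M\delta$, scaling and continuous dependence turn (8) into
$$
\|\Phi(\tau,\tau+\tau_*)\|\le\tfrac12\big(R(\tau)/R(\tau+\tau_*)\big)^a.
$$
Multiplying these inequalities proves (10) up to the first time at which $\|x\|\le M\delta$. From then on $R\le CM\delta$ by (9). The remaining $\tau$-interval thus has length at most $T(CM\delta)^k=(CM)^k$, and it only affects the constant.

*Step 3: nearby complex trajectories.* Write a complex solution of the rescaled system as
$$
\big(x(\tau)+u,\ h(x(\tau))+R^kv\big),\qquad \|u\|,\|v\|\le\kappa R,
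$$
where $\kappa$ is small. Then
$$
\frac{du}{d\tau}=Au+E_1(\tau,u,v),\qquad \frac{dv}{dt}=L_2v+E_2(\tau,u,v).
$$
If $\Delta$ denotes the difference between the values at this solution and on the reference trajectory, the remainders are
$$
E_1=\Delta(N_1/Q)-Au,\qquad E_2=\Delta\big((L_2y+N_2)/Q\big)-L_2v-kR^{k-1}R'v.
$$
They are holomorphic in $(u,v)$ and vanish at $(0,0)$.

In this region we have
$$
Q=R^k(1+O(\kappa)),\quad DQ=O(R^{k-1}),\quad D^2(X/Q)=O(R^{-1}),\quad y=O((\kappa+R)R^{k+1}).
$$
By (6), the functions $N_1-X$ and $N_2$ are $O(R^{k+2})$, their $x$-derivatives are $O(R^{k+1})$, and their $y$-derivatives are $O(R)$. Consequently $E_1$ and $E_2$ have Lipschitz constant $\varepsilon\le C(\kappa+\rho)$ in $(u,v)$.

We impose $u(\tau_1)=u_1$ and $v(0)=S(u(0))$. In case (b) we take $S=0$. In case (a) we take
$$
S(u):=R(0)^{-k}\big(h(x(0)+u)-h(x(0))\big),
$$
using the holomorphic extension of $h$ near the sphere $\|x\|=\rho$. By (7), $S$ has Lipschitz constant at most $1$ if first $\rho$ and then $\kappa$ are chosen small. The boundary value problem is equivalent to
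$$
u(\tau)=\Phi(\tau,\tau_1)u_1-\int_\tau^{\tau_1}\Phi(\tau,\tau')E_1\,d\tau',\qquad
v(t)=e^{L_2t}S(u(0))+\int_0^te^{L_2(t-t')}E_2\,dt'.
$$

We use the weight $\beta:=R(0)(R/R(0))^a$ and the norm $\|u\|_\beta:=\sup\|u\|/\beta$. Since $a>1$, (9) gives $\beta\le CR$. A ball of radius $c\kappa$ in this norm therefore lies in the region above. By (10),
$$
\|\Phi(\tau,\tau')\|\beta(\tau')\le Ce^{-c(\tau'-\tau)}\beta(\tau).
$$
Since $|d\log\beta/dt|\le C\rho^k$, we also have
$$
\|e^{L_2(t-t')}\|\beta(t')\le e^{-\gamma(t-t')}\beta(t).
$$
Thus both integrals have Lipschitz constant $C\varepsilon$, and the term with $S$ has Lipschitz constant $1$ in $u$.

For small $\varepsilon$, the right hand sides define a contraction in the norm $\|u\|_\beta+\frac14\|v\|_\beta$. It preserves the small ball if $\|u_1\|<c\beta(\tau_1)$. Its fixed point is holomorphic in $u_1$, and is real for real $u_1$.

*Step 4: conclusion.* Set $H_T(x_0+u_1):=h(x_0)+R(\tau_1)^kv(\tau_1)$. Since $\beta(\tau_1)\ge\delta^a=T^{-a/k}$, this function is holomorphic and bounded on a ball of radius $cT^{-a/k}$.

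For real $u_1$, the point $(x_0+u_1,H_T(x_0+u_1))$ is the end of a small real trajectory of (1). In case (a) this trajectory starts on the graph of $h$, so $H_T=h$. In case (b) its duration is $\int d\tau/Q\ge T/2$, so (4) gives $\|H_T-h\|\le Ce^{-\gamma T/2}$. Lemma 3.2 yields $h\in G^{1+a/k}$. ∎

**Remark** (The Taylor series). At $x_0=0$ the reference trajectory is constant and $\beta=T^{-1/k}$. The proof of Lemma 3.2 then shows that the derivatives *at the origin* satisfy (3) with $s=1+1/k$, whatever the value of $\chi$.

### 3.3 Proof of the lower bound

We use two results from ergodic theory.

- Let $A_\tau$ be a continuous subadditive family over a flow on a compact metric space. Then $\lim\tau^{-1}\max A_\tau$ is the supremum of $\lim\tau^{-1}\int A_\tau\,d\mu$ over the ergodic measures $\mu$ [12].
- For a compactly supported ergodic measure of a smooth flow, almost every point has a local stable manifold. It is tangent to the directions with negative Lyapunov exponent, and its points converge exponentially to the given orbit. Along a typical orbit, the exponents of a continuous linear cocycle are unchanged by a small, exponentially decaying perturbation [13].

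Fix $s\ge1$. Let $\mathcal E_l$ be the set of $p\in\mathcal U$ for which $h_p$ satisfies (3) with $K=l$ on $\|x\|<1/l$. It is closed in $\mathcal U$, by the Arzelà–Ascoli theorem and the continuous dependence of trajectories on $p$. We assume that $\mathcal E_l$ contains a ball centered at $p$, and we prove that $s\ge1+\chi/k$. Baire's theorem then gives the assertion.

We omit the index $p$. By (9) and $f_h=O(\|x\|^{k+1})$, near $0$ we have
$$
c\|x\|^{-k}\le t(x)\le C\|x\|^{-k}. \tag{11}
$$

*Step 1: $s\ge1+1/k$.* Add a small nonzero constant to $p$, and let $\tilde h$ be the resulting manifold. By (4) and (11), $\tilde h-h$ is flat at $0$ and has norm at least $c\exp(-C\|x\|^{-k})$. By (3) and Taylor's formula, its norm is at most $C^{n+1}(n!)^{s-1}\|x\|^n$ for all $n$. Taking $n=\lceil\|x\|^{-k}\rceil$ and letting $x\to0$ gives $k(s-1)\ge1$. This settles the case $\chi=1$.

*Step 2: a bound on $D\pi$.* Let $0<\|x_0\|<1/l$ and $\sigma_0:=\pi(x_0)$. For unit vectors $\ell\in\mathbb R^d$, $e\in\mathbb R^m$ and $n\ge2$, put
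$$
\tilde p(\sigma):=p(\sigma)+\big(\varepsilon\,\ell^T(\sigma-\sigma_0)\big)^ne.
$$
For a small $\varepsilon$ independent of $n,\ell,x_0$, we have $\tilde p\in\mathcal E_l$. By (4),
$$
e^{-\Gamma\tilde t(x)}\big|\varepsilon\ell^T(\tilde\pi(x)-\sigma_0)\big|^n\le\|\tilde h(x)-h(x)\|\le\big|\varepsilon\ell^T(\tilde\pi(x)-\sigma_0)\big|^n.
$$
The maps $p$ and $\tilde p$ have the same value and derivative at $\sigma_0$. Hence $\tilde\pi(x_0)=\sigma_0$, $\tilde t(x_0)=t(x_0)$ and $D\tilde\pi(x_0)=D\pi(x_0)$.

The right inequality shows that $\tilde h-h$ vanishes to order $n$ at $x_0$. By (3), its norm is then at most $C^{n+1}(n!)^{s-1}\|x-x_0\|^n$. Letting $x\to x_0$ in the left inequality, we get
$$
e^{-\Gamma t(x_0)}\varepsilon^n\|\ell^TD\pi(x_0)\|^n\le C^{n+1}(n!)^{s-1}.
$$
With $n=\lceil t(x_0)\rceil+2$ and (11), this becomes
$$
\|D\pi(x_0)\|\le C\|x_0\|^{-k(s-1)}. \tag{12}
$$

*Step 3: a trajectory with strong contraction.* Let $1<a<\chi$. Over the flow induced by $\psi$ on the unit sphere, the family
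$$
A_\tau(\omega):=\log\|D\psi_\tau(\omega)^{-1}\|+a\log\|\psi_\tau\omega\|
$$
is subadditive. By (5) it is unbounded above even if $a$ is slightly increased. Since $\psi$ decays exponentially, this implies $\lim\tau^{-1}\max A_\tau>0$. So there is an ergodic measure with
$$
\lambda_{\min}<a\lambda_r<0,
$$
where $\lambda_{\min}$ is the smallest Lyapunov exponent of $D\psi$ and $\lambda_r$ is the exponent of $\|\psi_\tau\omega\|$.

By the first part of the theorem, $f_h$ is smooth. In polar coordinates $x=r\omega$, the field $f_h/\|x\|^k$ therefore extends smoothly across $r=0$. On $r=0$ it induces the same flow on the sphere as $\psi$. The exponent normal to $r=0$ is $\lambda_r<0$. So the stable manifold of a typical point contains points with $r>0$, arbitrarily close to it.

Let $x(\tau)$ be the trajectory of such a point. Then $\|x(\tau)\|=e^{(\lambda_r+o(1))\tau}$. Its variational equation in the coordinates $x$ is a small, exponentially decaying perturbation of that of $\psi$ along the typical orbit. It has the same exponents, and hence a solution $v(\tau)\ne0$ with $\|v(\tau)\|\le\|x(\tau)\|^a$ for large $\tau$.

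The solution $x'(\tau)$ of the variational equation has norm comparable to $\|x(\tau)\|$. Since $a>1$, $v$ is not parallel to the flow. As $\pi$ is constant along trajectories, $D\pi(x(\tau))v(\tau)$ is a constant nonzero vector. Thus
$$
\|D\pi(x(\tau))\|\ge c\|x(\tau)\|^{-a}.
$$
Comparison with (12) gives $a\le k(s-1)$, and we let $a\to\chi$. ∎

### 3.4 Reduced dynamics with a linear part

The method of Section 3.2 extends beyond homogeneous sinks, with an exponent that we do not claim to be optimal.

**Theorem 3.3.** *Let $h$ be a center manifold of (1) that is analytic away from $0$, and let $\phi_t$ be its reduced flow. Assume that $\|D\phi_t(x)^{-1}\|\le C(1+t)^a$ for all trajectory segments in a neighborhood of $0$, where $a\ge0$. Then $h\in G^{2+2a}$.*

*Proof.* Use the reference trajectory of Section 3.2 without rescaling time. Set $P(t):=Dh(x(t))$, and write a nearby solution as $(x(t)+u,\ h(x(t))+Pu+v)$. The tangent planes of the manifold are invariant under the linearized flow, so
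$$
\dot u=Df_h(x(t))u+B(t)v+E_1,\qquad \dot v=(L_2+O(\rho))v+E_2,
$$
with $B$ bounded and $E_1,E_2$ vanishing to second order in $(u,v)$. Impose the same boundary conditions as before, now with $S(u)=h(x(0)+u)-h(x(0))-P(0)u$ in case (a).

On the ball of radius $\varepsilon$ in the supremum norm, the variation of constants formula for $v$ has Lipschitz constant $C\varepsilon$. Insert this formula into the term $Bv$. The formula for $u$ then has Lipschitz constant $CT^{1+a}\varepsilon$, and its inhomogeneous term is at most $CT^a\|u_1\|$. With $\varepsilon=cT^{-1-a}$ we obtain a fixed point for $\|u_1\|<c'T^{-1-2a}$. We conclude as in Step 4. ∎

**Remark** (Scope). Asymptotic stability always gives $\|D\phi_t^{-1}\|\le e^{o(t)}$, because trajectories spend a bounded time outside any neighborhood of $0$. The sums in Lemma 3.2 then still converge, so every $h_p$ is $C^\infty$.

By Gronwall's inequality, the polynomial bound holds if $L_1$ is skew-symmetric, $Df_h=L_1+O(\|x\|^k)$ and $\|\phi_t(x)\|\le C(1+t)^{-1/k}$. After removal of the quadratic terms, this covers every Hopf point with negative first Lyapunov coefficient, such as the third example of [1]. The first two examples of [1] are homogeneous sinks with $k=2$ and $\chi=1$.

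## 4 Kernel-based approximation of the center manifold

Theorem 3.1 tells us which kernels satisfy the native space hypothesis of [1]. For $s>1$ consider
$$
\mathcal K_s(x,x'):=I_m\int_{\mathbb R^d}e^{i\omega^T(x-x')}e^{-\|\omega\|^{1/s}}d\omega.
$$
Up to a constant, the squared norm of its native space $\mathcal H$ is $\int\|\mathcal Fg\|^2e^{\|\omega\|^{1/s}}d\omega$, where $\mathcal F$ is the Fourier transform [14].

Let $\Omega$ be a closed ball centered at $0$, and let $x_1,\dots,x_N\in\Omega$ have fill distance $\theta\le1$. Following [1], we define $\hat h$ as the minimizer in $\mathcal H$ of
$$
J(g):=\|g\|_{\mathcal H}^2+\lambda\sum_{i=1}^N\|g(x_i)-h(x_i)\|^2\quad\text{subject to } g(0)=0,\ Dg(0)=0.
$$
The next proof uses a classical sampling argument for band-limited functions, which goes back to Beurling. See [15] for related sampling inequalities.

**Theorem 4.1** (Root-exponential convergence). *Let $h$ be as in the first part of Theorem 3.1, and let $s>1+\chi/k$. Let $\Omega$ be small, and let $\Omega'$ be a smaller concentric ball. Then*
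$$
\|h(x)-\hat h(x)\|\le C\big(e^{-c\,\theta^{-1/s}}+\lambda^{-1/2}\theta^{-2}\big)\|x\|^2\quad\text{for all }x\in\Omega',
$$
*with constants independent of the points and of $\lambda$. The same holds in the setting of Theorem 3.3 for $s>2+2a$.*

*Proof.* Choose $s_1\in(1,s)$ with $h\in G^{s_1}$. Compactly supported functions of order $s_1$ have Fourier transforms of size $O(\exp(-c\|\omega\|^{1/s_1}))$. After multiplication by a cutoff, $h|_\Omega$ thus extends to an element of $\mathcal H$. From $J(\hat h)\le J(h)$ we get
$$
\|\hat h\|_{\mathcal H}\le C,\qquad \|\hat h(x_i)-h(x_i)\|\le C\lambda^{-1/2}.
$$

Let $g$ be the product of $h-\hat h$ with a cutoff of order $s_1$ that is supported in $\Omega$ and equals $1$ on $\Omega'$. The Cauchy–Schwarz inequality and the subadditivity of $\|\omega\|^{1/s}$ give
$$
\int\|\mathcal Fg\|\exp\big(\tfrac14\|\omega\|^{1/s}\big)\,d\omega\le C.
$$
Split $g=g_1+g_2$, where $g_1$ contains the frequencies $\|\omega\|\le1/(2\theta)$. Then $\|g_2\|_{C^2}\le Ce^{-c\theta^{-1/s}}$.

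Every point of $\mathbb R^d$ is within $\theta$ of a point where $\|g\|\le C\lambda^{-1/2}$. Bernstein's inequality $\|Dg_1\|_\infty\le\|g_1\|_\infty/(2\theta)$ therefore gives
$$
\|g_1\|_\infty\le C\lambda^{-1/2}+\|g_2\|_\infty+\tfrac12\|g_1\|_\infty.
$$
It also gives $\|D^2g_1\|_\infty\le\theta^{-2}\|g_1\|_\infty$. Since $g(0)=0$ and $Dg(0)=0$, Taylor's formula concludes the proof. ∎

**Remark** (Error in terms of $N$). For quasi-uniform points and large $\lambda$, the error is $O(\exp(-cN^{1/(sd)}))\|x\|^2$. The bounds of [1] are algebraic in $N$.

**Remark** (Polynomial kernels cannot do better). Suppose that polynomials of degree $n$ approximate $h_p$ on a ball with error $O(\exp(-cn^{1/s}))$, where $s>1$. Apply the Bernstein–Walsh inequality to consecutive differences. It shows that the polynomials are uniformly bounded at complex distance $c'n^{1/s-1}$ from a smaller ball. Lemma 3.2 with $T\approx n^{1/s}$ then gives $h_p\in G^s$. For generic $p$, this forces $s\ge1+\chi/k$.

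## 5 Examples

We now give obstructions that hold for *all* center manifolds of a system. In each example $m=1$ and the system has the form $\dot x=f(x)$, $\dot y=-y+g(x)$. Equation (2) then says that, along the trajectories of $f$,
$$
\frac{d}{dt}\big(e^th(x(t))\big)=e^tg(x(t)). \tag{13}
$$

### 5.1 Example 1

For $b>0$ and $k\in\{2,4\}$, consider
$$
\dot x_1=bx_1x_2^2-\|x\|^kx_1,\qquad \dot x_2=-bx_1^2x_2-\|x\|^kx_2,\qquad \dot y=-y+x_1^2. \tag{14}
$$
With $r=\|x\|$ and $u=x_2/x_1$ we have $\dot r=-r^{k+1}$ and $\dot u=-br^2u$. The origin is globally asymptotically stable. For $k=2$ it is a homogeneous sink with $\chi=b+1$.

The formal center manifold is $\sum_n(-f\cdot\nabla)^nx_1^2$. Its $n$-th term has order at least $2n+2$ and coefficients bounded by $C^nn!$. So in both cases the Taylor series satisfies the bounds of order $3/2$.

**Theorem 5.1.** *If $k=2$ and $b>2$, no center manifold of (14) belongs to $G^s$ with $s<\chi/2$. If $k=4$, no center manifold belongs to any Gevrey class.*

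*Proof.* Let $h\in G^s$ with $s\ge1$. For $t\ge t_1$, with $t_1$ large, set
$$
r(t)=(kt)^{-1/k},\qquad H(t,u):=h\big(r(t)(1,u)/\sqrt{1+u^2}\big).
$$
Let $\Lambda(t)=t^{b/2}$ if $k=2$, and $\Lambda(t)=e^{b\sqrt t}$ if $k=4$. Then $u\Lambda$ is constant along trajectories.

Take a nonzero Schwartz function $\eta$ whose Fourier transform is even, nonnegative and supported in $1\le|\omega|\le2$. For $t_0>t_1$, put
$$
\lambda(t):=\Lambda(t)/\Lambda(t_0),\qquad I(t):=\int H(t,v/\lambda(t))\,\eta(v)\,dv.
$$
By (13),
$$
\frac{d}{dt}(e^tI)=e^tr^2\int\frac{\eta(v)\,dv}{1+v^2/\lambda^2}=\frac{e^tr^2}{2}\int e^{-|\omega|}\,\mathcal F\eta(\omega/\lambda)\,d\omega>0.
$$
The value $e^{t_1}I(t_1)$ is bounded independently of $t_0$. For large $t_0$ we have $1\le\lambda\le2$ on $[t_0,t_0+1]$, so $e^tI$ increases there by at least $ce^{t_0}/t_0$. We fix $t_0$ so large that $I(t)\ge e^{-t}$ for all $t\ge t_0+1$.

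To bound $\partial_u^nH$ at a point, replace $h$ by its Taylor polynomial of degree $n$ there, and apply Cauchy's estimate on a disc of radius $\frac12$ in $u$. This gives
$$
|\partial_u^nH|\le\big(Cn\max(1,rn^{s-1})\big)^n.
$$
Moreover, $\eta$ is the $n$-th derivative of the Schwartz function with Fourier transform $\mathcal F\eta/(i\omega)^n$, whose $L^1$ norm is at most $Cn^2$. Integrating by parts $n$ times, we obtain
$$
e^{-t}\le I(t)\le\big(Cn\max(1,rn^{s-1})/\Lambda(t)\big)^n.
$$
The choice $n=\lceil t\rceil$ yields $\Lambda(t)\le C\max(t,t^{s-1/k})$. This is impossible for $k=4$. For $k=2$ and $b>2$, it forces $s\ge(b+1)/2$. ∎

Thus, already for cubic systems in $\mathbb R^3$, the best Gevrey order can exceed that of the Taylor series by an arbitrary amount.

### 5.2 Example 2

The next result shows that $1+\chi/k$ is the best possible bound in terms of $k$ and $\chi$, even when the center manifold may be chosen freely. The passage from solvability to an a priori estimate follows Hörmander's method [16].

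**Theorem 5.2.** *Let $k\ge4$ be even, let $\chi>1$, and let $1<s<1+\chi/k$. There are a planar homogeneous sink $X$ of degree $k+1$ with exponent $\chi$, and an analytic $g=O(\|x\|^2)$, such that $\dot x=X(x)$, $\dot y=-y+g(x)$ has no center manifold in $G^s$.*

*Proof.* Put $b=\chi-1$. Choose $\epsilon\in(0,1/k)$ and then an odd integer $j$ such that
$$
\chi/k-\epsilon b>s-1,\qquad \epsilon jb>s-1,\qquad jb>4. \tag{15}
$$
Define
$$
X(x):=-\|x\|^kx+b\,x_1x_2(x_1^2+jx_2^2)\|x\|^{k-4}(x_2,-x_1).
$$
Under $\psi$ the radius decays like $e^{-\tau}$, independently of the angle. The angular flow has hyperbolic sinks with rate $b$ on the $x_1$-axis, sources on the $x_2$-axis, and no other fixed points. So the exponent (5) is $1+b=\chi$.

With $w=x_2/x_1$, let $U:=w(1+jw^2)^{(1-j)/(2j)}$. This is an odd increasing bijection of $\mathbb R$, and differentiation shows that $U/r^b$ is a first integral. Near $U=0$, $w$ is a holomorphic function of $U$. Since $j$ is odd,
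$$
U^{-j}=w^{-1}(j+w^{-2})^{(j-1)/2}.
$$
So near $U=\infty$, $1/w$ is a holomorphic function of $U^{-j}$ that vanishes at $0$.

*An a priori estimate.* Let $\mathcal A$ be the Banach space of bounded holomorphic functions on the unit ball of $\mathbb C^2$ that are even, real at real points, and zero at $0$. Suppose that every $g\in\mathcal A$ admits a center manifold in $G^s$. By symmetrization we may take it to be even.

The set of $g$ that admit such a manifold satisfying (3) with $K=l$ on $\|x\|<1/l$ is closed, convex and symmetric. By Baire's theorem, one of these sets contains a ball centered at $0$. Hence, on a fixed ball $\|x\|<2\rho$, every $g$ has an even solution with
$$
|\partial^\nu h|\le C\|g\|_{\mathcal A}\,l^{|\nu|}(|\nu|!)^s. \tag{16}
$$

*The test functions.* Let $P:=x_1x_2(x_1+x_2)^2$. The quantity $G:=|U|^{4/b}|P|/r^4$ is a function of $U$ alone. It tends to zero as $U\to0$, and also as $|U|\to\infty$ because $jb>4$. Moreover $G(U)>G(-U)$ for $U>0$. So its maxima $G_\pm$ on the two half-lines satisfy $\kappa:=\log(G_+/G_-)>0$.

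For large even $n$, set
$$
r_0:=n^{-\epsilon},\qquad g_n:=\big(P/(r_0^4G_+)\big)^n.
$$
Then $\|g_n\|_{\mathcal A}\le n^{Cn}$. Let $h_n$ be a corresponding solution satisfying (16).

We use the time $t=r^{-k}/k$, and label the trajectories by $u\ne0$ through $U=u(r/r_0)^b$. Along them $g_n=|u|^{-4n/b}(G/G_+)^n$. Let $t_1$ correspond to $r=\rho$, and let $t_2:=\kappa n/2$ correspond to $r=r_2$. By (13),
$$
\Psi(u):=\int_{t_1}^{t_2}e^tg_n\,dt=e^{t_2}h_n(x(t_2))-e^{t_1}h_n(x(t_1)). \tag{17}
$$
We have $r_2\asymp n^{-1/k}\ll r_0\ll\rho$. So the trajectory $u=1$ passes through a maximum point of $G$ between these two times. It follows that
$$
\Psi(1)\ge c/n,\qquad 0\le\Psi(u)\le e^{-\kappa n/2}|u|^{-4n/b}\quad\text{for }u<0. \tag{18}
$$

*Analytic continuation.* Consider the Taylor polynomials of $h_n$ of degree $N=\lceil n\log^2n\rceil$ at $(r_2,0)$ and at $(0,\rho)$. By (16), they are bounded by $n^{Cn}$ on complex balls of radius $cN^{1-s}$. At the real points of these balls they differ from $h_n$ by at most $n^{Cn}e^{-N}$.

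Let $M=\log^4n$. Up to sign, the points $x(t_2)$ and $x(t_1)$ extend holomorphically in $u$ to the annulus $1/M\le|u|\le M$. The signs do not matter, since $h_n$ is even. The distances of these points from the two centers are
$$
O\big(r_2M(r_2/r_0)^b\big)\quad\text{and}\quad O\big((Mr_0^b)^j\big).
$$
By (15), both are $o(N^{1-s})$. Substituting the Taylor polynomials in (17), we obtain a holomorphic function $W$ on the annulus with $|W|\le n^{Cn}$. At real points it satisfies $|W-\Psi|\le e^{-N/2}$.

The function $\log|W|+(4n/b)\log|u|$ is subharmonic. By (18), it is at most $-\kappa n/2+\log2$ on the negative real segment. On the two boundary circles it is at most $Cn\log n$. In the annulus slit along that segment, the circles have harmonic measure $O(M^{-1/2})=O(\log^{-2}n)$ as seen from $u=1$. Hence $|W(1)|\le e^{-\kappa n/4}$ for large $n$. This contradicts $\Psi(1)\ge c/n$. ∎

### 5.3 Example 3

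Finally, we show that under asymptotic stability alone the conclusion $C^\infty$ cannot be improved. The proof combines van Strien's resonance mechanism [4] with an almost rational frequency. Such frequencies are used in [17] to obstruct tame Lyapunov functions of polynomial sinks.

For $z\in\mathbb C^3$ let
$$
R:=\|z\|^2,\qquad G:=R(\operatorname{Im}z_3)^2-\tfrac12|z_3|^2\big((\operatorname{Im}z_1)^2+(\operatorname{Im}z_2)^2\big)+R^3.
$$
For $\alpha\in[1,2]$, consider the following system of degree $9$ in $\mathbb R^8$:
$$
\begin{aligned}
&\dot z_1=(iR^4-G)z_1,\qquad \dot z_2=(i\alpha R^4-G)z_2,\qquad \dot z_3=(i-1)Gz_3,\\
&\dot\xi=-R\xi-\xi^3,\qquad \dot y=-y+\xi^2.
\end{aligned}\tag{19}
$$

**Theorem 5.3** (No smooth kernel fits all stable systems). *Let $(M_n)$ be any positive sequence. For a residual set of $\alpha$, the origin of (19) is asymptotically stable, and no center manifold satisfies bounds $|\partial^\nu h|\le K^{|\nu|+1}M_{|\nu|}$ on any neighborhood of $0$.*

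*In particular, given any $C^\infty$ positive definite kernel near $0\in\mathbb R^7$, for a residual set of $\alpha$ no center manifold agrees near $0$ with an element of its native space.*

*Proof.* *Irrational $\alpha$ gives asymptotic stability.* It suffices to treat $z$. We have $\dot R=-2GR$. If $z_3=0$, then $G=R^3$ and $R$ decreases to zero.

Otherwise $\varphi=\arg z_3$ satisfies $\dot\varphi=G$, and $G>0$ when $\varphi\in\pi/2+\pi\mathbb Z$. So $\varphi$ never decreases by more than $\pi$, and
$$
R(t')\le e^{2\pi}R(t)\quad\text{for }t'\ge t.
$$
This proves stability. It also proves convergence to zero, unless $R_*:=\liminf R>0$.

In that case we eventually have $R_*/2\le R\le2e^{2\pi}R_*$. The arguments $\vartheta_1,\vartheta_2$ of $z_1,z_2$ move with velocity $R^4(1,\alpha)$, where the initial argument of a vanishing coordinate is chosen arbitrarily. Their orbit is dense in the torus. So there are arbitrarily late time intervals, of length at least $cR_*^{-7/2}$, on which $|\sin\vartheta_1|,|\sin\vartheta_2|\le\sqrt{R_*}/2$. On such an interval $G\ge R^3/2$, and $\log R$ drops by at least $cR_*^{-1/2}$. For small initial values this contradicts the two-sided bound on $R$.

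*Rational $\alpha$ admits no $C^\infty$ center manifold.* Choose a closed orbit of $(\vartheta_1,\vartheta_2)$ on which $\mu:=\sin^2\vartheta_1+\sin^2\vartheta_2$ does not vanish. On the invariant set $|z_1|=|z_2|=|z_3|$, $R=\varepsilon e^{-2\varphi}$, we have
$$
\frac{d}{d\vartheta_1}\Big(-\frac{3\varepsilon^2}{4}e^{-4\varphi}\Big)=\sin^2\varphi-\frac{\mu}{6}+3\varepsilon e^{-2\varphi}.
$$
For small $\varepsilon$, the right hand side is positive at $\varphi=-\pi/2$, negative at $\varphi=0$, and strictly decreasing in between. So there is exactly one periodic solution in this interval, and it depends continuously on $\varepsilon$. The time average of $R$ along it lies in $[\varepsilon,e^\pi\varepsilon]$. For every large even $n$, we therefore find a small periodic trajectory $z(t)$ on which this average equals $1/n$.

Suppose that $h$ is smooth near $0$, and let $h_j(t)$ be the coefficient of $\xi^j$ in the Taylor series of $h(z(t),\xi)$. These functions are periodic, and (2) gives
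$$
\dot h_2+(1-2R)h_2=1,\qquad \dot h_j+(1-jR)h_j=(j-2)h_{j-2}\quad(j=4,6,\dots).
$$
For even $j<n$ the coefficient $1-jR$ has positive average, so $h_j>0$ by induction. For $j=n$ the average is zero and the right hand side is positive. Then there is no periodic solution, which is a contradiction.

*Conclusion.* Consider the set of $\alpha$ that admit a center manifold with $|\partial^\nu h|\le l^{|\nu|+1}M_{|\nu|}$ on the ball of radius $1/l$. By the Arzelà–Ascoli theorem it is closed. It contains no rational number, so it is nowhere dense. Baire's theorem gives the first assertion.

For the second assertion, the elements of the native space of a smooth kernel $\mathcal K$ satisfy
$$
|\partial^\nu g(x)|\le\|g\|_{\mathcal H}\big(\partial_x^\nu\partial_{x'}^\nu\mathcal K(x,x)\big)^{1/2}.
$$
On a compact ball, this is a bound of the excluded form. ∎

## 6 Conclusions

We determined the Gevrey order of the center manifolds generated by trajectories at a homogeneous sink, in every dimension. It equals $1+\chi/k$ for generic initial surfaces, and it depends only on the leading term of the reduced dynamics. This identifies kernels for which the native space hypothesis of [1] holds, and it improves the convergence rates from algebraic to root-exponential. The examples show that the Gevrey order of the Taylor series need not be attained by any center manifold, and that asymptotic stability alone does not support a fixed smooth kernel.

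Some questions are not settled here. We have not treated the endpoint $s=1+\chi/k$, and we have no sharp exponent when $L_1\ne0$. We also do not know the order of the smoothest center manifold of an individual system. For the cubic system (14) with $b>2$, our results place it between $\chi/2$ and $1+\chi/2$.

## References

1. B. Haasdonk, B. Hamzi, G. Santin, D. Wittwar. Kernel methods for center manifold approximation and a data-based version of the Center Manifold Theorem. arXiv:2012.00338.
2. J. Carr. *Applications of Centre Manifold Theory.* Springer, 1981.
3. J. Sijbrand. Properties of center manifolds. *Trans. Amer. Math. Soc.* 289, 1985.
4. S. van Strien. Center manifolds are not $C^\infty$. *Math. Z.* 166, 1979.
5. P. Bonckaert, P. De Maesschalck. Gevrey normal forms of vector fields with one zero eigenvalue. *J. Math. Anal. Appl.* 344, 2008.
6. K. U. Kristiansen. Improved Gevrey-1 estimates of formal series expansions of center manifolds. arXiv:2410.08088.
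7. I. Baldomá, E. Fontich, P. Martín. Gevrey estimates for one dimensional parabolic invariant manifolds of non-hyperbolic fixed points. arXiv:1702.05961.
8. P. De Maesschalck, K. Kenens. Gevrey asymptotic properties of slow manifolds. *Nonlinearity* 33, 2020.
9. L. Stolovitch. Smooth Gevrey normal forms of vector fields near a fixed point. arXiv:1401.1616.
10. G. Iooss, E. Lombardi. Approximate invariant manifolds up to exponentially small terms. *J. Differential Equations* 248, 2010.
11. L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, L. O. Chua. *Methods of Qualitative Theory in Nonlinear Dynamics, Part I.* World Scientific, 1998.
12. S. J. Schreiber. On growth rates of subadditive functions for semiflows. *J. Differential Equations* 148, 1998.
13. D. Ruelle. Ergodic theory of differentiable dynamical systems. *Publ. Math. IHÉS* 50, 1979.
14. H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.
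15. C. Rieger, B. Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. *Adv. Comput. Math.* 32, 2010.
16. L. Hörmander. Differential equations without solutions. *Math. Ann.* 140, 1960.
17. M. V. Gasanov. Converse Lyapunov theorems for planar singularities and two oscillatory modes. arXiv:2612.28914.
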